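# Capacity Region of Planar Acyclic Multiple-Unicast Networks with Boundary Order $s_1,\dots,s_k,t_1,\dots,t_k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping every session below its max-flow does not guarantee that a network code exists. We find the exact condition for planar acyclic networks whose sources and sinks lie on the outer face in the cyclic order $s_1,\dots,s_k,t_1,\dots,t_k$, for any $k$ and any integer capacities. A rate vector is in the capacity region, with nonlinear codes allowed, if and only if certain sums of four distances in the dual graph are at least the total rate. The condition can be tested in polynomial time. Every integer rate vector satisfying it has a scalar linear solution over GF($p$) for all but finitely many primes $p$. For planar acyclic two-unicast networks with the four terminals on the outer face, in any order, the generalized network sharing bound is therefore tight. The codes are obtained by splitting the path gains of a totally positive code at each face.

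**Index Terms:** Capacity region, multiple unicast, planar networks, scalar linear network coding, total positivity.

## I. Introduction

Network coding began with a cut theorem: a source can multicast at the smallest of its max-flows to the sinks [1]. For general connections, the algebraic formulation of [2] replaces cuts by a system of polynomial equations.

No comparable theorem is available beyond multicast. Linear codes can be insufficient [4], and scalar linear solvability can express any integer polynomial system [5]. Two unicast sessions with arbitrary rates are already as hard as any number of sessions [6].

Subramanian and Thangaraj [3] rewrote the equations of [2] in terms of source-to-sink path gains, where they become linear and quadratic. On a large network they found demands that respect all individual max-flows but have no scalar linear solution in characteristic 2. This raises the question of what must be added to the max-flow conditions.

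We answer this question for planar acyclic networks with terminals on the outer face in the order $s_1,\dots,s_k,t_1,\dots,t_k$. Every session must then cross every other. The class contains the butterfly, so routing is not enough. Theorem 2 gives the capacity region by one family of shortest-path inequalities and shows that scalar linear codes attain all its integer points.

Planarity enters through path gains. Each source-sink path passes either above or below a given face, so the face splits the transfer matrix into two sums of path gains. We start with a code that does nothing to avoid interference, and multiply the upper sum at every face by one common matrix. For a suitable multiplier this removes all interference, provided that one matrix per face stays invertible. Most of the work is to derive invertibility from the shortest-path inequalities.

The closest earlier results concern two sessions. The generalized network sharing (GNS) bound [7], together with the individual min-cuts, decides the rate pair $(1,1)$ in every acyclic network [7], [8]. It is also tight for a special class of two-unicast-Z networks [10]. It is not tight in general [6], [9]. In undirected planar networks with terminals on one face, routing meets the cut bound [11]. Routing remains optimal for some other terminal placements [12], but not for all [13]. Routing theorems for planar acyclic networks with balanced capacities appear in [14].

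To our knowledge, the capacity region considered here was unknown even for $k=2$. Several tools are borrowed. Face potentials come from planar flow theory [20], and the converse is an entropy argument in the tradition of [15]. Total positivity of planar networks is developed in [16]. The bases in Section III-A are those behind the twist map [17], and Lemma 5 is a form of the known positivity of triples of flags [18].

Section II states the theorem and proves necessity. Section III derives a rank condition on the path gains at each face. Section IV treats two sessions and gives examples. Section V builds the code from the rank condition, and Section VI concludes.

## II. The Planar Network Coding Problem

### A. Notation

The network is a directed acyclic multigraph $G$. Session $i\in\{1,\dots,k\}$ has a source $s_i$ and a sink $t_i$. Each terminal is attached to a non-terminal node by one *terminal edge*, which carries the message or its estimate. Every other edge $e$ has a positive integer capacity $c_e$. After discarding useless nodes and sessions, we assume that every non-terminal node has an incoming and an outgoing edge.

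A rate vector $R\ge0$ is achievable if independent uniform messages of $\lfloor nR_i\rfloor$ bits can be delivered, using $nc_e$ bits on edge $e$, with error probability tending to zero. The *capacity region* is the closure of the achievable set.

Given $R$, we assign capacity $R_i$ to both terminal edges of session $i$, and write
$$R(S)=\sum_{i\in S}R_i,\qquad r=R_1+\dots+R_k .$$
For integer $R$, an edge consists of $c_e$ parallel *wires*. A *scalar linear solution* sends one field symbol on each wire, uses linear maps at the nodes, and delivers every message exactly.

**Definition 1.** $G$ is a *crossing network* if it is drawn in a disc, without intersecting edges, with the terminals on the boundary in the counterclockwise order $s_1,\dots,s_k,t_1,\dots,t_k$.

Adding a super-source and a super-sink gives a plane $st$-graph. The same embedding can therefore be drawn with all edges running from left to right [19]. The sources are on the left with $s_1$ on top, and the sinks are on the right with $t_k$ on top. At each node the incoming edges are consecutive, as are the outgoing edges. A *slice* is the list of wires, from top to bottom, met by a vertical line that avoids the nodes.

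### B. Faces and distances

Number the terminals $1,\dots,2k$ in boundary order, modulo $2k$. Let $b_x$ be the *boundary face* between terminals $x$ and $x+1$. Thus $b_0$ is the top face and $b_k$ is the bottom face. We write $(x,y]$ for the terminals $x+1,\dots,y$.

Let $e^\uparrow$ and $e^\downarrow$ be the faces above and below an edge $e$. A *walk* moves from face to face across edges. Crossing $e$ downward has length $c_e$, and crossing it upward has length $0$. Let $d(\phi,\psi)$ be the least length of a walk from $\phi$ to $\psi$. It depends on $R$ through the terminal edges.

**Theorem 2.** A rate vector $R\ge 0$ lies in the capacity region of a crossing network if and only if
$$d(b_i,\phi)+d(b_{i+k},\phi)+d(\phi,b_j)+d(\phi,b_{j+k})\ \ge\ r \tag{1}$$
for every face $\phi$ and all $0\le i,j<k$. If $R$ is an integer vector satisfying (1), there is a scalar linear solution over $\mathbb Q$, and over GF($p$) for all but finitely many primes $p$.

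Hence shortest-path computations decide membership of a rational $R$ in polynomial time. For integer $R$, the same test decides scalar linear solvability over some finite field.

We use the standard description of planar flows [20]. A function $f$ on edges is conserved at all non-terminal nodes exactly when $f_e=h(e^\downarrow)-h(e^\uparrow)$ for a potential $h$ on faces. Then $h(b_y)-h(b_x)$ is the flow leaving the sources in $(x,y]$ minus the flow entering the sinks in $(x,y]$. This has two consequences.

- **(F1)** A walk from $b_x$ to $b_y$ crosses downward some edge of every path from a source in $(x,y]$ to a sink outside $(x,y]$. To see this, take the potential of the path.
- **(F2)** For integer $R$, there are $d(b_x,b_y)$ wire-disjoint paths of this kind. To see this, take $h=d(b_x,\cdot)$. It defines an integer flow with $0\le f_e\le c_e$, which we decompose into paths.

### C. Necessity

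Choose shortest walks for the four distances in (1). Let $\Gamma$ be the set of edges crossed downward by $b_{i+k}\to\phi\to b_j$, and let $\Gamma'$ be the corresponding set for $b_i\to\phi\to b_{j+k}$. It suffices to show that $c(\Gamma)+c(\Gamma')\ge r$.

Divide the sessions into consecutive groups $I_1,I_2,I_3$ at $\min(i,j)$ and $\max(i,j)$. Let $X_1,X_2,X_3$ be the messages of the groups, and let $Y_e$ be the signal on $e$. We suppress the $o(n)$ terms from Fano's inequality.

*Case $i\le j$.* By (F1):

- $\Gamma$ separates the sources of $I_1\cup I_2$ from the sinks of $I_1$.
- $\Gamma'$ separates the sources of $I_2\cup I_3$ from the sinks of $I_3$.
- $\Gamma\cup\Gamma'$ separates the sources of $I_2$ from all sinks, by the walk $b_i\to\phi\to b_j$.

Therefore
$$H(Y_\Gamma)\ge nR(I_1)+H(Y_\Gamma\mid X_1,X_3),\qquad H(Y_{\Gamma'})\ge nR(I_3)+H(Y_{\Gamma'}\mid X_1,X_3),$$
and the two conditional entropies sum to at least $nR(I_2)$.

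*Case $i>j$.* By (F1):

- $\Gamma$ separates the sources of $I_1$ from the sinks of $I_1\cup I_2$.
- $\Gamma'$ separates the sources of $I_3$ from the sinks of $I_2\cup I_3$.
- $\Gamma\cup\Gamma'$ separates all sources from the sinks of $I_2$, by the walk $b_{i+k}\to\phi\to b_{j+k}$.

Let $K$ contain the last edge of $\Gamma\cup\Gamma'$ on each path from a source to a sink of $I_2$. Order the edges topologically, let $K_e$ be the part of $K$ before $e$, and put
$$\mu_e=I(X_2;Y_e\mid Y_{K_e}),\qquad \nu_e=H(Y_e\mid X_2,Y_{K_e}).$$
Then $\mu_e+\nu_e\le nc_e$ and $nR(I_2)\le\sum_{e\in K}\mu_e$.

A path from a source of $I_1$ that ends with an edge of $K$ must meet $\Gamma$. Otherwise it would extend to a sink of $I_2$ while avoiding $\Gamma$. So $Y_{K_e}$ is determined by $X_2$, $X_3$ and the signals on the edges of $\Gamma$ before $e$. The chain rule gives
$$nR(I_1)\le H(Y_\Gamma\mid X_2,X_3)\le\sum_{e\in\Gamma}\nu_e .$$
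Likewise $nR(I_3)\le\sum_{e\in\Gamma'}\nu_e$. Since $K\subseteq\Gamma\cup\Gamma'$, adding the three bounds proves the claim.

Both sides of (1) are continuous in $R$, so (1) holds throughout the capacity region.

## III. Path Gains Above and Below a Face

In this section $R\neq0$ is an integer vector satisfying (1).

### A. A totally positive code

A matrix is *totally positive* (TP) if all its minors are positive, and *totally nonnegative* (TN) if none is negative. Give each node a rational TP matrix of wire-to-wire gains, with wires ordered from top to bottom.

**Lemma 3.** The transfer matrix between two slices is TN. One of its minors is positive whenever the corresponding columns and rows are joined by wire-disjoint paths.

*Proof.* The matrix is a product of TN matrices $\operatorname{diag}(I,L,I)$, where $L$ is a node matrix. All terms in the Cauchy–Binet expansion are nonnegative, and the paths give a positive term. ∎

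Let $\mathcal X=\bigoplus\mathcal X_i$ and $\mathcal Y=\bigoplus\mathcal Y_i$ be the source and sink spaces, and let $T:\mathcal X\to\mathcal Y$ be the transfer matrix. A set in a subscript denotes a sum of subspaces.

For a face $\phi$, let $U=U(\phi)$ collect the gains of the source-sink paths above $\phi$. Let $D=T-U$ collect those below it. Take a slice through $\phi$ with $w$ wires, of which $u$ are above $\phi$. Factoring at this slice gives
$$T=QP,\qquad U=Q_{\rm up}P_{\rm up},\qquad D=Q_{\rm low}P_{\rm low}. \tag{2}$$
Here $P$ and $Q$ are TN, and the subscripts select the upper or lower wires.

Put $\phi=b_i$ and $j=i$ in (1). By (F2), there is a flow from the sources $\le i$ to the sinks $\le i$ that saturates their terminal edges. The same holds for the sessions $>i$. Convex combinations of these flows, together with flow integrality, give every intermediate integer value. By Lemma 3, all bottom-left and top-right corner minors of $T$ are positive. In particular, $T$ is invertible.

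For $1\le j\le r$, the following vectors are therefore unique once their $j$th coordinate is set to $1$.

- $v_j$ is supported on coordinates $\le j$, and $Tv_j$ vanishes on the bottom $j-1$ sink wires.
- $v'_j$ is supported on coordinates $\ge j$, and $Tv'_j$ vanishes on the top $r-j$ sink wires.

Let $V_i$ and $V'_i$ be the spans of the $v_j$ and of the $v'_j$ whose indices belong to session $i$. Then $\mathcal X=\bigoplus V_i=\bigoplus V'_i$, and
$$V_{\le i}=\mathcal X_{\le i},\quad TV_{\ge i}=\mathcal Y_{\ge i},\quad V'_{\ge i}=\mathcal X_{\ge i},\quad TV'_{\le i}=\mathcal Y_{\le i}. \tag{3}$$
Since $T=U+D$, the solutions of $Dv+Uv'=0$ correspond bijectively to vectors $\xi\in\mathcal X$ through
$$\xi=v-v',\qquad Tv=U\xi,\qquad Tv'=-D\xi . \tag{4}$$

The rest of this section proves the following rank condition.

**Proposition 4.** For every non-boundary face and every set $S$ of sessions,
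$$\dim\,(DV_S+UV'_S)\ \ge\ R(S).$$

We study the $r\times2r$ *face matrix*
$$\Phi=[\,Dv_1\ \cdots\ Dv_r\ \ Uv'_1\ \cdots\ Uv'_r\,],$$
which has rank $r$. Its columns form $2k$ cyclically ordered blocks. Block $i$ spans $DV_i$, and block $k+i$ spans $UV'_i$.

### B. Positivity of the face matrix

Let $\operatorname{var}(c)$ count the sign changes of a sequence, ignoring zeros, and let $\operatorname{alt}(c)=((-1)^jc_j)_j$. A subspace is *positive* if it has a basis matrix whose maximal minors are all positive. A triangular matrix is *triangular TP* if every minor not forced to vanish is positive. We use four known facts.

- **(T1)** Every TN matrix is a limit of TP matrices. A TP matrix can be enlarged by a row or column on any side and remain TP [21].
- **(T2)** A lower triangular matrix whose minors on initial columns are positive is triangular TP. In the LU factorization of a TP matrix, with positive diagonals, both factors are triangular TP [21, Ch. 2].
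- **(T3)** A nonzero vector $c$ in a positive subspace of codimension $u$ has $\operatorname{var}(\operatorname{alt}c)\ge u$. Also, consider a matrix with $r$ independent rows. If every nonzero kernel vector has at least $r$ sign changes for some assignment of signs to its zeros, then no two maximal minors have opposite signs (Gantmacher–Krein; see [22]).
- **(T4)** Suppose that a matrix with $r$ independent rows has nonnegative maximal minors. The convex hull of the indicator vectors of its column bases is defined by $\sum x_j=r$ and $\sum_{j\in I}x_j\le\operatorname{rank}I$, where $I$ ranges over cyclic intervals (Lam–Postnikov; see [23, Sec. 5]).

Call a basis $z_1,\dots,z_w$ of $\mathbb R^w$ *positive* if, for every $j$, the matrix $[z_1\cdots z_j]$ has positive maximal minors and the first $j$ dual basis vectors span a positive subspace.

**Lemma 5.** Let $z=\sum c_jz_j\ne0$ in a positive basis. If the first $u$ coordinates of $z$ vanish, then $\operatorname{var}(\operatorname{alt}c)\ge u$. If the last $u$ vanish, then $\operatorname{var}(c)\ge u$.

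*Proof.* Let $Z=[z_1\cdots z_w]$. Factor $Z=LE$ and $Z^{-\mathsf T}=L'E'$, with $L,L'$ lower unitriangular and $E,E'$ upper triangular. The diagonal of $E$ is positive.

By (T2), $L$ and $L'$ are triangular TP. By Cauchy–Binet, $L'^{\mathsf T}L=E'^{-\mathsf T}E^{-1}$ is TP. So $E^{-1}$ is triangular TP.

If the first $u$ coordinates of $Zc$ vanish, so do those of $Ec$. Then $c$ lies in the span of the last $w-u$ columns of $E^{-1}$. This subspace is positive, and (T3) applies.

For the second claim, reverse the coordinates and replace $z_j$ by $(-1)^{j-1}z_j$. The resulting basis is again positive. ∎

**Lemma 6.** After the signs of some columns are changed, all maximal minors of $\Phi$ are nonnegative.

*Proof.* The vectors $v_j,v'_j$ depend continuously on $P,Q$, and there are finitely many choices of signs. By (T1), we may assume that $P$ and $Q$ are TP.

Enlarge them to square TP matrices by adding columns to the right of $P$ and rows above $Q$. Let $z_j\ne0$ lie in the span of the first $j$ columns and be annihilated by the last $j-1$ rows. Positive subspaces of equal dimension pair nondegenerately, by Cauchy–Binet. With suitable signs, the $z_j$ therefore form a positive basis.

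Define a second positive basis $z'_j$ in the same way, except that for $j\le r$ we use the last $j$ columns of $P$ and the first $j-1$ rows of $Q$. For $j\le r$, the vectors $z_j$ and $z'_j$ are multiples of $Pv_j$ and $Pv'_{r+1-j}$. For $j>r$ we can take $z'_j=z_j$, and these vectors form a basis of $\ker Q$.

We apply (T3) to a relation $Dv+Uv'=0$. If $v=0$ or $v'=0$, its $r$ consecutive zeros allow $r$ sign changes. Assume that both are nonzero.

Let $s$ equal $Pv'$ on the upper wires and $Pv$ on the lower wires. Then $Qs=0$, so
$$Pv-s=\sum_j c_jz_j,\qquad Pv'-s=\sum_j c'_jz'_j,\qquad c_j=c'_j\ \text{ for }j>r.$$
The first vector vanishes on the lower wires, and the second on the upper wires. Lemma 5 gives
$$\operatorname{var}(c)+\operatorname{var}(\operatorname{alt}c')\ge w.$$

Let $\sigma$ and $\sigma'$ be the first $r$ entries of $c$ and of $\operatorname{alt}c'$. If $s=0$, then $\operatorname{var}\sigma+\operatorname{var}\sigma'\ge w\ge r$.

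Otherwise, let $l>r$ be the first index beyond $r$ with $c_l\ne0$. From index $l$ onward, the two sequences have at most $w-l$ sign changes in total. Each has at most one further change on reaching index $l$. Thus
$$\operatorname{var}\sigma+\operatorname{var}\sigma'\ge l-2\ge r-1.$$
If the sum equals $r-1$, then $l=r+1$ and both further changes occur. The last nonzero entries of $\sigma$ and $(-1)^r\sigma'$ then have opposite signs.

In every case, $\sigma$ followed by the reverse of $(-1)^r\sigma'$ has at least $r$ sign changes. Up to fixed nonzero factors, this sequence lists the coefficients of the relation in the column order of $\Phi$. By (T3) the rescaled maximal minors have a common sign. We can make that sign nonnegative by fixing the orientation of $\mathcal Y$, which affects no rank. ∎

Thus (T4) applies to $\Phi$, and all ranks are controlled by the ranks of cyclic intervals.

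### C. Ranks of intervals as distances

Extend $R_i$ with period $k$, and let $\rho(x)=R_1+\dots+R_x$. Let $\kappa(x)$ be the same sum restricted to the indices that number sinks. Then
$$\kappa(x)+\kappa(x+k)=\rho(x).$$

Puncture the disc inside $\phi$, and let $\tilde G$ be the lift of $G$ to the universal cover. It consists of copies $G^-_j,G^+_j$ ($j\in\mathbb Z$) of the parts to the left and right of the slice. The copy $G_j^-$ feeds $G^+_{j-1}$ through the upper wires and $G^+_j$ through the lower wires.

The graph $\tilde G$ lies in a half-plane, with terminals and boundary faces numbered by $\mathbb Z$. The sources of $G^-_0$ are $(0,k]$, and the sinks of $G^+_0$ are $(k,2k]$. Shifting by $2k$ is a symmetry.

A walk in $\tilde G$ from boundary face $x$ to boundary face $y$ has *span* $y-x$. It is *long* if $|y-x|\ge k$.

**Lemma 7.** For every proper nonempty cyclic interval $(x,y]$ of blocks of $\Phi$, there is a long walk $W$ from $x+k$ to $y$, modulo $2k$, such that
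$$\operatorname{rank}(x,y]\ \ge\ \operatorname{length}(W)+\kappa(y)-\kappa(x+k).$$

*Proof.* Let $\Pi$ select rows by session, and let $J$ select columns by session. A semicolon stacks matrices vertically. Up to a shift by $2k$, every interval occurs in the table, where $0\le p,q\le k$.

| Row | $(x,y]$ | Ends of $W$ | $M$ | $\operatorname{rank}(x,y]-\operatorname{rank}M$ |
|---|---|---|---|---|
| 1 | $(p,q]$, $p<q$ | $p-k\to q$ | $[\Pi_{\le p}U;\,D]J_{\le q}$ | $-\rho(p)$ |
| 2 | $(k+p,k+q]$, $p<q$ | $p\to k+q$ | $[U;\,\Pi_{>q}D]J_{>p}$ | $\rho(q)-r$ |
| 3 | $(p,k+q]$ | $p-k\to k+q$ | $[\Pi_{\le p}U;\,\Pi_{>q}D]$ | $\rho(q)-\rho(p)$ |
| 4 | $(k+p,2k+q]$ | $2k+p\to q$ | $[UJ_{>p}\ \ DJ_{\le q}]$ | $0$ |
| 5 | $(p,2k+q]$, $q<p$ | $k+p\to q$ | $\Pi_{\le p}[U\ \ DJ_{\le q}]$ | $r-\rho(p)$ |
| 6 | $(k+p,3k+q]$, $q<p$ | $2k+p\to k+q$ | $\Pi_{>q}[UJ_{>p}\ \ D]$ | $\rho(q)$ |

The last column is verified from (3) as follows.

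- In rows 1 and 2, $\ker M$ is the kernel of $D$ on $V_{(p,q]}$ and of $U$ on $V'_{(p,q]}$, respectively.
- In row 3, (4) identifies $\ker M$ with the relations among the columns of the interval.
- In row 4, the interval and $M$ have the same column space.
- In row 5, the column space of the interval is $\mathcal Y_{>p}+U\mathcal X+D\mathcal X_{\le q}$.
- In row 6, it is $\mathcal Y_{\le q}+U\mathcal X_{>p}+D\mathcal X$.

In each row, the last entry equals $\kappa(y)-\kappa(x+k)$.

Take $W$ to be a shortest walk with the listed ends. It is long. The proof of (F2) applies in $\tilde G$ and gives $\operatorname{length}(W)$ wire-disjoint paths. For positive span, they run from sources between the ends of $W$ to sinks outside. For negative span, they run from sources outside to sinks between the ends. In each row, $M$ is the transfer matrix between these terminals, omitting those in non-adjacent copies.

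By (2), $M$ has the form
$$\operatorname{diag}(\Pi Q_{\rm up},\Pi'Q_{\rm low})\,PJ\qquad\text{or}\qquad \Pi Q\,\operatorname{diag}(P_{\rm up}J,P_{\rm low}J').$$
All factors are TN. By Lemma 3, the paths give a positive Cauchy–Binet term in a minor of order $\operatorname{length}(W)$. Hence $\operatorname{rank}M\ge\operatorname{length}(W)$. ∎

### D. Uncrossing long walks

Two integers are *antipodal* if they differ by $k$ modulo $2k$. Two walks form a *good pair* if their starts are antipodal, their ends are antipodal, and they share a face. Projecting to $G$ and applying (1) shows that a good pair has total length at least $r$.

Two walks *interleave* if the intervals between their ends can be written $[x,y]$ and $[x',y']$ with $x\le x'\le y\le y'$. Interleaving walks share a face, since $\tilde G$ lies in a half-plane.

**Lemma 8.** Suppose that the starts of $2m$ long walks can be grouped into antipodal pairs, and so can their ends. Then their total length is at least $mr$.

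*Proof.* We use induction on $m$, and shift walks by multiples of $2k$ as needed.

*Marking.* Consider two walks whose starts are paired.

- If their spans have opposite signs, place them so that each starts $k$ ahead of the other, in the other's direction.
- If the signs agree, call the one with smaller absolute span *minor*, breaking ties arbitrarily. Place it to start $k$ behind the other.

In both cases they interleave. Mark an occurrence of a common face on each walk. If one walk is minor, use the first common face along the other walk.

Treat paired ends in the same way, with the walks reversed. Each walk now has a start mark and an end mark.

*All marks in order.* Suppose that on every walk the start mark comes no later than the end mark. The marks divide each walk into a head, a middle and a tail. Let $A$ and $C$ be the partners of $B$ at its start and at its end. Condition (1), applied at the start mark of $B$, gives
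$$\operatorname{head}(A)+\operatorname{head}(B)+2\operatorname{middle}(B)+\operatorname{tail}(B)+\operatorname{tail}(C)\ge r .$$
Summing over $B$ counts each piece twice and proves the lemma.

*Marks out of order.* Suppose instead that on some walk $B$ the end mark $\psi'$ strictly precedes the start mark $\psi$. Let $A$ and $C$ be its partners as above. If $A=C$, then $A,B$ are a good pair, which we remove.

Otherwise we redistribute the steps of $A,B,C$ into a good pair and one long walk from the start of $C$ to the end of $A$. Induction then applies to the remaining $2m-2$ walks.

By symmetry, let $B$ run from $0$ to $\beta\ge k$. Let $a$ and $c$ be the spans of $A$ and $C$, and put $t=a+c-\beta$. In the positions used for marking:

- $A$ starts at $-k$ if it is minor, and at $k$ otherwise.
- $C$ ends at $\beta+k$ if it is minor, and at $\beta-k$ otherwise.

A minor partner has span in $[k,\beta]$. Any other partner has span $\ge\beta$ or $\le-k$.

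*First move.* Place $A$ to start at $-k$ and $C$ to end at $\beta-k$. If they meet, exchange their final parts. One new walk runs from $-k$ to $\beta-k$, so it interleaves $B$ and forms a good pair with it. The other has span $t$. The move therefore succeeds if $A$ and $C$ meet and $|t|\ge k$.

In each of the following cases, $A$ and $C$ interleave and $|t|\ge k$:

1. $a,c\ge\beta$.
2. Both partners are minor and $t\ge k$.
3. One span is $\ge\beta$, the other is $\le-k$, and $t\le-k$.

The move also succeeds when exactly one partner is minor. By symmetry let it be $A$. Then $t\ge a$ or $t\le c\le-k$, so $|t|\ge k$. Follow $B$ to $\psi'$ and then follow $C$. This walk runs from $0$ to $\beta-k$ and interleaves $A$. Its part on $B$ avoids $A$, because $\psi$ is the first face of $B$ on $A$. So $C$ meets $A$.

*Second move.* In the remaining cases, keep the positions used for marking and define:

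- $W_1$: follow $B$ to $\psi'$, then $C$.
- $W_2$: follow $A$ to $\psi$, then $B$.
- $W_3$: follow $C$ to $\psi'$, then $B$ to $\psi$, then $A$.

If both partners are minor, then $t<k$. The walk $W_3$ has span $t-2k$ and is long. The walks $W_1:0\to\beta+k$ and $W_2:-k\to\beta$ interleave, so they are a good pair.

If neither partner is minor, then either $a,c\le-k$, or the signs differ and $t>-k$. In both cases $W_3$ is long, since its span is $t+2k$. If $\beta\ge2k$, then $W_1:0\to\beta-k$ and $W_2:k\to\beta$ interleave, and we are done.

If $\beta<2k$, then $A:k\to k+a$ and $C:\beta-k-c\to\beta-k$ interleave. Take a common face. If it occurs no later than $\psi$ on $A$ and no earlier than $\psi'$ on $C$, then $W_1$ and $W_2$ meet there. Otherwise, exchange the final parts of $A$ and $C$ at that face. The new walk from $k$ to $\beta-k$ contains $\psi$ or $\psi'$, so it forms a good pair with $B$. The other new walk has the same ends as $W_3$. ∎

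### E. Proof of Proposition 4

The claim is clear if $S$ is empty or contains every session. Otherwise, the set of blocks $S\cup(S+k)$ consists of $2m$ maximal cyclic intervals $(p_l,q_l]$. The $p_l$ form antipodal pairs, as do the $q_l$.

For a point $x$ of the polytope in (T4), put $\eta_j=x_1+\dots+x_j-j/2$. This is periodic modulo $2r$. The polytope is described by difference constraints
$$\eta_{j'}-\eta_j\le\omega(j,j'),$$
where $\omega(j,j')$ is the rank of the corresponding interval of columns minus half its size. Every bound is attained, so $\omega$ satisfies the triangle inequality.

The rank of a set of columns is the maximum of its coordinate sum over the polytope. Duality for minimum-cost flows therefore gives a permutation $\pi$ with
$$\dim(DV_S+UV'_S)-R(S)=\max_\eta\sum_l\big(\eta_{\rho(q_l)}-\eta_{\rho(p_l)}\big)=\sum_l\omega\big(\rho(p_l),\rho(q_{\pi(l)})\big).$$

Let $\chi=\kappa-\rho/2$. It has period $2k$, and $\chi(x)+\chi(x+k)=-r/2$. By Lemma 7, the $l$th term of the last sum is at least
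$$\operatorname{length}(W_l)+\chi(q_{\pi(l)})-\chi(p_l+k)-r/2,$$
where $W_l$ is a long walk from $p_l+k$ to $q_{\pi(l)}$, modulo $2k$.

The $\chi$ terms cancel on summing over the antipodal pairs. What remains is $\sum_l\operatorname{length}(W_l)-mr$, which is nonnegative by Lemma 8. ∎

## IV. Illustrative Examples

We apply Theorem 2 here and complete its proof in Section V.

### A. Two sessions

A *GNS cut* is a set of edges that separates $s_1$ from $t_1$, separates $s_2$ from $t_2$, and separates at least one of the pairs $(s_1,t_2)$, $(s_2,t_1)$. Using non-terminal edges only, let $\gamma$ be the least capacity of a GNS cut, and let $\lambda_i$ be the min-cut of session $i$.

**Corollary 9.** Let a planar acyclic two-unicast network have its four terminals on the outer face, in any order. Its capacity region is
$$0\le R_1\le\lambda_1,\qquad 0\le R_2\le\lambda_2,\qquad R_1+R_2\le\gamma .$$
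Every integer point has a scalar linear solution over GF($p$) for all but finitely many primes $p$.

*Proof.* Necessity is the bound of [7]. Assume the inequalities. By scaling and closure, it suffices to treat integer $R$.

A GNS cut that contains a terminal edge of one session must still separate the other session. So every GNS cut has capacity at least $r$, even when terminal edges are allowed. Up to symmetry, there are three boundary orders.

*Order $s_1,s_2,t_1,t_2$.* Consider $\Gamma,\Gamma'$ from Section II-C. If $i=j=1$, they separate sessions 1 and 2, respectively. In every other case their union is a GNS cut. So (1) holds, and Theorem 2 applies.

*Order $s_1,s_2,t_2,t_1$.* A cut separating both sources from both sinks is a GNS cut. Hence there is an integer flow of value $r$. Draw the network from left to right. At each node, join the used incoming wires to the used outgoing wires in top-to-bottom order. This routes each message to its own sink.

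*Order $s_1,t_1,s_2,t_2$.* Suppose that paths of the two sessions share an edge. Their earlier parts connect $s_1$ to $s_2$, and their later parts connect $t_1$ to $t_2$. These connections are disjoint by acyclicity, which is impossible in a disc. So the sessions can be routed independently. ∎

### B. Three sessions need more than GNS cuts

Take nodes $1,\dots,6$. Attach $s_1,s_2,s_3$ to nodes $2,1,3$, and attach $t_1,t_2,t_3$ to nodes $6,4,5$. Edges $(2,4)$ and $(3,4)$ have capacity 1. Edges $(1,2)$, $(1,3)$, $(2,5)$, $(3,6)$, $(4,5)$ and $(4,6)$ have capacity 3.

Each unit edge separates only one session. Removing both leaves paths $s_1\to t_3$ and $s_3\to t_1$, so together they are not a GNS cut for all three sessions. The vector $(1,1,1)$ therefore satisfies all GNS bounds.

Let $\phi$ be the face bounded by nodes $1,2,4,3$. Then
$$d(b_2,\phi)=d(\phi,b_1)=0,\qquad d(b_5,\phi)\le1,\qquad d(\phi,b_4)\le1.$$
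Condition (1) gives $R_1+R_2+R_3\le2$.

## V. Network Code from the Face Matrices

### A. Removing the interference

Keep the code of Section III. Let $\Theta:\mathcal X\to\mathcal X$ range over linear maps with $\Theta V_i\subseteq V'_i$ for all $i$.

**Lemma 10.** There is an invertible rational $\Theta$ such that $D(\phi)+U(\phi)\Theta$ is invertible for every non-boundary face $\phi$.

*Proof.* Fix $\phi$. Rado's theorem [24] says that independent vectors can be chosen, $R_i$ from the $i$th of a list of subspaces, if the sum over each index set $S$ has dimension at least $R(S)$. By Proposition 4, $\mathcal Y$ has a basis with $R_i$ vectors from $DV_i+UV'_i$.

Hence $D\Lambda+U\Lambda'$ is invertible for some maps with $\Lambda V_i\subseteq V_i$ and $\Lambda'V_i\subseteq V'_i$. Perturb $\Lambda$ to be invertible, and take $\Theta=\Lambda'\Lambda^{-1}$.

This shows that $\det(D+U\Theta)$ is a nonzero polynomial in $\Theta$. The product of these polynomials and $\det\Theta$ is nonzero at some rational point. ∎

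Fix such a $\Theta$, and put
$$g=T\Theta T^{-1},\qquad N(\phi)=D(\phi)+gU(\phi).$$

Every $N(\phi)$ is invertible. For a non-boundary face, suppose that $N\xi=0$. In the notation of (4), $v'=\Theta v$. Then $(D+U\Theta)v=0$, so $v=0$ and $\xi=0$.

For the boundary faces $b_i$ and $b_{k+i}$, the images of $N$ are
$$gT\mathcal X_{\le i}+T\mathcal X_{>i}\qquad\text{and}\qquad g\mathcal Y_{>i}+\mathcal Y_{\le i}.$$
Since $gTV_i=TV'_i$, both equal $\mathcal Y$ by (3).

Let $F_e$ be the transfer matrix from the sources to edge $e$, and define
$$F'_e=F_e\,N(e^\uparrow)^{-1}. \tag{5}$$

**Lemma 11.** Up to invertible changes of coordinates at the terminals, the matrices $F'_e$ are the edge functions of a scalar linear solution.

*Proof.* The difference $U(e^\downarrow)-U(e^\uparrow)$ collects the gains of the paths through $e$, so it factors through $F_e$. This is the edge compatibility of [3], summed over paths. Since $N=T+(g-I)U$, we obtain
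$$F_e\xi=0\ \Longrightarrow\ N(e^\downarrow)\xi=N(e^\uparrow)\xi. \tag{6}$$

Suppose that $F'_ey=0$ on every incoming edge of a node. Let $\phi$ be the face directly above the node, and put $\xi=N(\phi)^{-1}y$.

Go down the incoming edges one at a time. By (6), each has $N(e^\uparrow)\xi=y$ and $F_e\xi=0$. Thus $F_e\xi=0$ on every outgoing edge too. Going down the outgoing edges, (6) gives $N(e^\uparrow)\xi=y$, and hence $F'_ey=0$. So the new outgoing signals are linear functions of the new incoming signals.

On the terminal edges of $s_i$ and $t_i$, the kernels of $F'_e$ are
$$gT\mathcal X_{<i}+T\mathcal X_{>i}\qquad\text{and}\qquad g\mathcal Y_{>i}+\mathcal Y_{<i}.$$
By (3), both equal $\bigoplus_{j\ne i}TV'_j$. The new source signals therefore range independently over all messages, and the signal at $t_i$ is an invertible function of the signal at $s_i$. ∎

The solution has rational gains. It reduces modulo every prime that divides none of their denominators. This proves the last assertion of Theorem 2.

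For rational $R$ satisfying (1), multiply the rates and capacities by a common denominator. The scaled instance satisfies (1), and its scalar solution is a block code for the original network.

Finally, distances in (1) are attained by walks that repeat no face. So (1) is a finite system of linear inequalities in $R$ with integer coefficients, and its rational solutions are dense in its solution set. This completes the proof of Theorem 2.

### B. The algorithm

**Algorithm 1: Code Construction**

*Input:* A crossing network and a nonzero integer rate vector $R$.

1. Compute all distances $d$. If (1) fails, report that $R$ is not achievable.
2. Give each node the TP matrix $(1/(i+j))_{i,j}$. Compute $T$, all $U(\phi)$, and the vectors $v_j,v'_j$.
3. Choose the entries of the blocks of $\Theta$ uniformly from $\{1,\dots,2rf\}$, where $f$ is the number of faces. Repeat until every $N(\phi)$ is invertible.
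4. Compute (5), and solve linear equations at each node for the wire-to-wire gains.

*Output:* A scalar linear solution over $\mathbb Q$.

The product in Lemma 10 has degree at most $rf$. By the Schwartz–Zippel lemma, each trial in Step 3 succeeds with probability at least $1/2$.

### C. An example

Take the butterfly with its two crossing demands and all gains equal to 1. With rows $t_2,t_1$ and columns $s_1,s_2$,
$$T=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad v_1=\binom10,\quad v_2=\binom{-2}{1},\quad v'_1=\binom1{-2},\quad v'_2=\binom01 .$$
Let $\Theta v_i=\theta_iv'_i$. At the two non-boundary faces, $\det(D+U\Theta)$ equals $1$ and $\theta_1\theta_2$. So any nonzero $\theta_1,\theta_2$ may be used.

Write $y=X_1Tv'_1+X_2Tv'_2$. By (5), the side edges carry multiples of $X_1$ and $X_2$, and the bottleneck carries a multiple of $\theta_2X_1+X_2$. This nonzero parameter corresponds to the one left by the residual equation $a_4b_3=1$ in [3].

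## VI. Conclusion

For planar acyclic networks with boundary order $s_1,\dots,s_k,t_1,\dots,t_k$, solvability of the path gain equations over some finite field is decided by shortest paths. The same test describes the full capacity region. For two sessions on the outer face, in any order, it yields the GNS region.

The theorem does not cover other terminal orders for $k\ge3$. Because the construction passes through $\mathbb Q$, it also leaves open which small characteristics can be used.
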